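# A SQUARE LAW FOR THE ORACLE COMPLEXITY OF LIPSCHITZ EQUILIBRIUM PROBLEMS WITH A MINTY SOLUTION

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Consideramos problemas de equilíbrio em $\mathbb R^n$ com conjunto viável convexo de diâmetro $D$, bifunção $L$-Lipschitz e convexa na segunda variável, e uma solução de Minty. Sejam $\kappa=LD/\varepsilon$ e $N=n\ln(1+\kappa^2/n)$. Para $n\ge3$ e $\kappa$ maior que uma constante absoluta, o número de subgradientes diagonais de que um algoritmo determinístico precisa para obter uma $\varepsilon$-solução tem, no pior caso, ordem exatamente $N^2$.

**PALAVRAS CHAVE.** Problema de equilíbrio, Condição de Minty, Complexidade de oráculo, Cotas inferiores.

**ABSTRACT**

We consider equilibrium problems in $\mathbb R^n$ with a convex feasible set of diameter $D$, an $L$-Lipschitz bifunction that is convex in its second variable, and a Minty solution. Let $\kappa=LD/\varepsilon$ exceed an absolute constant and let $N=n\ln(1+\kappa^2/n)$. For $n\ge3$, the worst-case number of diagonal subgradients that a deterministic algorithm needs to find an $\varepsilon$-solution has order exactly $N^2$. This is the square of the complexity of convex minimization. Randomization saves at most a factor of order $\ln^2N$, provided $n\ge8\log_2N+11$. A restarted reflection-projection method uses $O(\kappa^4)$ diagonal subgradients. In sufficiently high dimension this is optimal, even among randomized algorithms that receive all local information on the bifunction at arbitrary pairs of feasible points.

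**KEYWORDS.** Equilibrium problem, Minty condition, Oracle complexity, Lower bounds.

## 1. Introduction

Let $C\subset\mathbb R^n$ be a nonempty compact convex set of diameter at most $D$. Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanish on the diagonal and be convex in its second variable. For $\varepsilon\ge0$, we study the problem

$$\text{find } x\in C\ \text{ such that }\ f(x,y)\ge-\varepsilon\quad\forall\,y\in C.\tag{1}$$

Such a point is an *$\varepsilon$-solution*. The case $\varepsilon=0$ is the equilibrium problem of Blum and Oettli (1994).

Santos and Scheimberg treat this problem with closed formulae only. Each iteration of their double-projection algorithm takes one element of

$$\partial_2f(x,x)=\{u\in\mathbb R^n: f(x,y)\ge\langle u,y-x\rangle\ \ \forall\,y\in\mathbb R^n\},$$

projects onto a half-space, and restores feasibility by reflections. They prove convergence, without a rate, under pseudomonotonicity and a condition of paramonotonicity type. We ask how many of these *diagonal subgradients* it takes to solve (1), by any method, under the following assumptions.

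**(H1)** $|f(x,y)-f(x',y')|\le L(\|x-x'\|+\|y-y'\|)$ for all $x,x',y,y'$ in a neighborhood of $C$.

**(H2)** There is $x^*\in C$ such that $f(x,x^*)\le0$ for all $x\in C$.

Assumption (H2) is the Minty condition, also called pseudomonotonicity with respect to $x^*$. It holds for every solvable pseudomonotone problem, and it is the inequality through which pseudomonotonicity enters the proof of Santos and Scheimberg. Their example $f(x,y)=|x|(y-x)$ on $[-1,1]$ satisfies (H2) with $x^*=-1$, although it is not pseudomonotone: $f(0,-1)=0<f(-1,0)$.

Complexity results under the Minty condition usually need regularity of the underlying operator. Dang and Lan (2015) analyze the extragradient method for Lipschitz and Hölder continuous operators. Anagnostides et al (2025) give a polynomial-time algorithm for Lipschitz operators. Liu et al (2021) allow set-valued, weakly monotone operators and obtain a bound $O(\varepsilon^{-6})$ for a different measure of accuracy. Under (H1), the operator $\partial_2f$ need not be continuous or weakly monotone. The recent rates and lower bounds of Yao et al (2026) concern monotone problems. We know of no earlier lower bound under (H1)-(H2) beyond the one inherited from convex minimization.

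Put

$$\kappa=\frac{LD}{\varepsilon},\qquad N=N(n,\kappa)=n\ln\Big(1+\frac{\kappa^2}{n}\Big).$$

Up to constants, $N$ is the complexity of minimizing a Lipschitz convex function on a ball. The upper bound follows from Lemma 2 below, and the lower bound from that of Nemirovski and Yudin (1983) for cubes.

Our main result is that, for $n\ge3$ and $\kappa\ge5000$, the deterministic complexity of (1) under (H1)-(H2) has order $N^2$. Thus it has order $\kappa^4$ when $n\ge\kappa^2$, and order $n^2\ln^2\kappa$ when $\kappa\ge n$. In the first regime, the double-projection algorithm with a constant step and a midpoint restart is optimal, and it needs no paramonotonicity. The upper bounds cover Lipschitz pseudomonotone problems. The lower bounds are for the class (H1)-(H2), and we do not claim them for its pseudomonotone subclass.

Several ingredients have known origins. Using an inner procedure to produce a separating hyperplane is the principle of the combined relaxation methods of Konnov (1998). The aggregated cuts are accuracy certificates in the sense of Nemirovski et al (2010). Averaging nearby subgradients goes back to Goldstein (1977), and Cutkosky et al (2023) obtain such averages from regret bounds. The midpoint restart is related to the interpolation schemes of Pethick et al (2023). Resisting oracles are due to Nemirovski and Yudin (1983), and Lemma 3 is a version of the argument in Woodworth and Srebro (2016) and Carmon et al (2020). The main new element is a construction that forces an algorithm to solve a fresh convex feasibility problem for each useful cut.

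Section 2 contains three lemmas. Section 3 gives the algorithms and their analysis. Section 4 contains the lower bounds and the main theorem.

## 2. Preliminary results

The letters $c,c'$ denote positive absolute constants, and $t_+=\max\{t,0\}$.

**Definition 1** *A diagonal oracle for $f$ is a map assigning to each $x$ an element of $\partial_2f(x,x)$. An algorithm knows $C$, $L$ and $\varepsilon$, accesses $f$ only through the oracle, and returns a point of $C$. It solves (1) in $T$ calls if, for every $f$ satisfying (H1)-(H2) and every oracle for $f$, it makes at most $T$ calls and returns an $\varepsilon$-solution. A randomized algorithm must succeed with probability at least $1/2$.*

Arithmetic and operations involving only $C$ are not counted. Under (H1)-(H2), if $x\in C$ and $u\in\partial_2f(x,x)$, then

$$\|u\|\le L,\qquad\langle u,x^*-x\rangle\le0.\tag{2}$$

The point $x^*$ is an exact solution. Indeed, for $y\in C$ and $x_t=x^*+t(y-x^*)$, convexity gives $0=f(x_t,x_t)\le tf(x_t,y)$, and we let $t\downarrow0$.

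**Lemma 1** *Let $B=5000$.*

*i) $N(n,\kappa)$ increases with $n$, and $(\ln2)\min\{n,\kappa^2\}\le N(n,\kappa)\le\kappa^2$. Moreover, $N(n,t\kappa)\le t^2N(n,\kappa)$ for $t\ge1$, and $N(n',\kappa)\ge(n'/n)N(n,\kappa)$ for $n'\le n$.*

*ii) If $\kappa\ge B$, there are positive integers $m\le n$ and $k$ such that*

$$B^k\sqrt m\le\kappa,\qquad N(n,\kappa)/(2B^2)\le mk\le N(n,\kappa).$$

**Proof:** i) These follow from the monotonicity and concavity of $\ln(1+t)$.

ii) Take $m=\min\{n,\lfloor\kappa^2/B^2\rfloor\}$ and $k=\lfloor\log_B(\kappa/\sqrt m)\rfloor\ge1$. Then $mk\le N(m,\kappa)\le N(n,\kappa)$. If $m=n$, then $N(n,\kappa)\le m\ln(1+B^{2k+2})\le5mk\ln B$. Otherwise $N(n,\kappa)\le\kappa^2\le2B^2m$. □

The next lemma uses two classical facts.

- For a log-concave probability density, every half-space containing the barycenter has mass at least $1/e$ (Lovász and Vempala (2007)).
- For a Gaussian measure, the mass of an intersection of finitely many slabs symmetric about the mean is at least the product of their masses (Šidák (1967)).

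**Lemma 2** *Let $X\subset\mathbb R^n$ be a nonempty closed convex subset of a ball of radius $R$, and let $0<r\le R$. There is a deterministic rule that chooses points $z^j\in X$, receiving after each choice an arbitrary vector $u^j$ with $\|u^j\|\le1$, such that after at most $cN(n,R/r)$ rounds no $p\in X$ satisfies*

$$\langle u^j,z^j-p\rangle\ge r\quad\text{for all } j.\tag{3}$$

**Proof:** Center the ball at $0$ and put $\kappa=R/r$. The rule chooses auxiliary points $w^j$, specified below, and sets $z^j=P_X(w^j)$. Let $d^j$ be the unit vector along $w^j-z^j$, with $d^j=0$ if $w^j=z^j$. Let $v^j=(u^j+d^j)/2$, so that $\|v^j\|\le1$.

Suppose that $p\in X$ satisfies (3) for $T$ rounds. Since $\langle d^j,z^j-p\rangle\ge0$ and $\langle u^j+d^j,w^j-z^j\rangle\ge0$, we get

$$\langle v^j,w^j-p\rangle\ge r/2.\tag{4}$$

In particular, the rule may stop if $v^j=0$. It remains to bound $T$.

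If $n\ge\kappa^2$, take $w^1=0$ and $w^{j+1}=w^j-(r/2)v^j$. By (4), $\|w^j-p\|^2$ drops by at least $r^2/4$ in each round. Hence $T\le4\kappa^2$.

If $n<\kappa^2$, we use a center-of-gravity method with a Gaussian weight. Put $s=r/4$ and $\sigma^2=s^2+R^2/n$, and let $\mu=\mathcal N(0,\sigma^2I)$. Take for $w^{j+1}$ the barycenter of $\mu$ restricted to

$$Q_j=\{w:\langle v^i,w^i-w\rangle\ge0,\ i\le j\},\qquad Q_0=\mathbb R^n.$$

Then $\mu(Q_T)\le(1-1/e)^T$. By (4), $Q_T$ contains the intersection of the slabs $|\langle v^j,w-p\rangle|\le2s$. Thus $\mu'=\mathcal N(p,s^2I)$ satisfies $\mu'(Q_T)\ge0.95^T$. Maximizing the ratio of the densities gives

$$\frac{d\mu'}{d\mu}\le\Big(\frac\sigma s\Big)^n\exp\frac{\|p\|^2}{2(\sigma^2-s^2)}\le\Big(1+\frac{16\kappa^2}n\Big)^{n/2}e^{n/2}.$$

Therefore $2T\ln(3/2)\le N(n,4\kappa)+n$. In both cases Lemma 1(i) gives $T+1\le cN(n,\kappa)$. □

**Lemma 3** *Let independent random vectors $\xi_1,\dots,\xi_K$ determine an oracle $O$. For each position $e\le K$, let a measurable rule depending on $\xi_1,\dots,\xi_e$ declare certain queries to be blind at $e$. Assume that:*

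*a) conditionally on $\xi_1,\dots,\xi_{e-1}$, each fixed query fails to be blind at $e$ with probability at most $1/(4K^2)$;*

*b) some oracle $O_e$, depending only on $\xi_1,\dots,\xi_e$, agrees with $O$ on every query that is blind at all of $e,\dots,K$.*

*If a randomized algorithm makes fewer than $K$ calls, then its output, regarded as a query, is blind at $K$ with probability at least $3/4$.*

**Proof:** Fix the random seed. We may assume that there are exactly $K-1$ calls, and we call the output query number $K$. Simulate the algorithm, answering query $e$ by $O_e$. In this run, query $e$ depends only on $\xi_1,\dots,\xi_{e-1}$. By (a) and a union bound, with probability at least $3/4$ each query $e$ is blind at all of $e,\dots,K$. On this event, (b) and induction show that the simulated run is the true run. □

## 3. Two-phase algorithms

Throughout this section (H1)-(H2) hold, $\kappa\ge1$, and $\delta=\varepsilon/(2L)\le D/2$.

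### 3.1. An explicit reflection-projection algorithm with restarts

Suppose that $C=\{x:g(x)\le0\}$, where $g:\mathbb R^n\to\mathbb R$ is convex and negative somewhere. The inner loop of Santos and Scheimberg replaces $x$ by $x-2g(x)s/\|s\|^2$, with $s\in\partial g(x)$, for as long as $g(x)>0$. By Lemmas 9 and 10 of Konnov (1998), it stops at a point $\mathcal R(x)$ such that

$$\mathcal R(x)\in C,\qquad\|\mathcal R(x)-y\|\le\|x-y\|\quad\forall\,y\in C.\tag{5}$$

Take $m=\lceil25\kappa^2\rceil$ and $\eta=\delta/(2L\sqrt m)$.

**Algorithm RDP**

**Step 0:** Choose $x\in C$.

**Step 1:** Set $z^0=x$ and $i=0$.

**Step 2:** Take $u^i\in\partial_2f(z^i,z^i)$ and $v^i\in\partial g(z^i)$. With $C_i=\{y:g(z^i)+\langle v^i,y-z^i\rangle\le0\}$, set

$$z^{i+1}=\mathcal R\big(P_{C_i}(z^i-\eta u^i)\big),\qquad i:=i+1.$$

**Step 3:** If $\|z^i-x\|>\delta$, replace $x$ by $(x+z^i)/2$ and go to Step 1. Otherwise, return $x$ if $i=m$, and go to Step 2 if $i<m$.

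For a general set $C$, use $z^{i+1}=P_C(z^i-\eta u^i)$ in Step 2. The analysis is the same.

**Theorem 1** *Assume (H1)-(H2) and $\kappa\ge1$. Algorithm RDP returns an $\varepsilon$-solution after at most $858\kappa^4$ calls to the diagonal oracle.*

**Proof:** Since $C\subseteq C_i$, (5) gives, for every $y\in C$,

$$\|z^{i+1}-y\|^2\le\|z^i-y\|^2+2\eta\langle u^i,y-z^i\rangle+\frac{\delta^2}{4m}.\tag{6}$$

Taking $y=x^*$ and using (2), we get $\|z^i-x^*\|^2\le\|x-x^*\|^2+\delta^2/4$ for $i\le m$. Hence, at a restart,

$$\Big\|\frac{x+z^i}2-x^*\Big\|^2=\frac{\|x-x^*\|^2+\|z^i-x^*\|^2}2-\frac{\|z^i-x\|^2}4\le\|x-x^*\|^2-\frac{\delta^2}8.$$

There are therefore at most $8D^2/\delta^2=32\kappa^2$ restarts, and at most $(32\kappa^2+1)m\le858\kappa^4$ calls.

At termination, $\|z^i-x\|\le\delta$ for all $i\le m$. In particular, $\|z^m-y\|^2-\|x-y\|^2\ge-2\delta D$. Summing (6), we obtain

$$\frac1m\sum_{i<m}\langle u^i,y-z^i\rangle\ge-\frac{L(2D+\delta/4)}{\sqrt m}\ge-\frac\varepsilon2.$$

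Finally, $f(x,y)\ge f(z^i,y)-L\delta\ge\langle u^i,y-z^i\rangle-\varepsilon/2$ for each $i$. Averaging gives $f(x,y)\ge-\varepsilon$. □

### 3.2. An algorithm for every dimension

We now apply Lemma 2 in both phases.

**Proposition 1** *Given $x\in C$, at most $cN(n,\kappa)$ calls suffice either to certify that $x$ is an $\varepsilon$-solution or to find a unit vector $v$ with $\langle v,x-x^*\rangle\ge\delta/2$.*

**Proof:** Apply Lemma 2 with $X=\{z\in C:\|z-x\|\le\delta\}$, $R=\delta$ and $r=\delta/(4\kappa)$. Respond to $z^j$ with $u^j/L$, where $u^j$ is the oracle's answer at $z^j$. When the rule stops, the minimax theorem gives weights $\lambda_j\ge0$, of sum $1$, such that

$$A(y):=\sum_j\lambda_j\langle u^j,y-z^j\rangle\ge-Lr=-\frac{\delta\varepsilon}{4D}\quad\forall\,y\in X.\tag{7}$$

By (H1), $f(x,y)\ge A(y)-\varepsilon/2$ on $C$. So $x$ is an $\varepsilon$-solution if $A\ge-\varepsilon/2$ on $C$.

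Otherwise, take $y\in C$ with $A(y)<-\varepsilon/2$. The closed convex set $S=\{w\in C:A(w)\le0\}$ contains $x^*$, by (2). If some $w\in S$ had $\|w-x\|\le\delta/2$, then $w+\frac{\delta}{2D}(y-w)$ would belong to $X$ and violate (7). Hence $\operatorname{dist}(x,S)>\delta/2$, and the unit vector along $x-P_S(x)$ has the required property. □

**Theorem 2** *Assume (H1)-(H2) and $\kappa\ge1$. There is a deterministic algorithm that solves (1) with at most $cN(n,\kappa)^2$ calls to the diagonal oracle, all at points of $C$.*

**Proof:** Apply Lemma 2 with $X=C$, $R=D$ and $r=\delta/2$, so that $R/r=4\kappa$. At each chosen point run Proposition 1. Stop if it certifies an $\varepsilon$-solution, and otherwise respond with $v$. As long as we do not stop, $p=x^*$ satisfies (3). Hence we stop within $cN(n,4\kappa)\le16cN(n,\kappa)$ rounds. □

## 4. Lower bounds

In this section $C$ is the unit ball, so $D=2$. For $z,u\in\mathbb R^n$ with $\|u\|\le2$, put

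$$\ell_{z,u}(x,y)=\langle u,y-z\rangle-2\|x-z\|.$$

This function is affine in $y$, satisfies (H1) with $L=2$, and is nonpositive on the diagonal. If $f\ge\ell_{z,u}$, then $u\in\partial_2f(z,z)$.

In the first two constructions we write $x=(t,a,b)$, with $t\in\mathbb R$. Any remaining coordinates are ignored in queries and set to zero in the vectors that we construct. The Minty solution has the form $(0,0,b^*)$. To obtain a cut on $b^*$, an algorithm must in effect first locate a narrow cone in the variables $(t,a)$. The cone changes with $b$, so this work has to be repeated. All the cones have their vertex at the origin, which preserves (H2).

### 4.1. Deterministic algorithms

**Proposition 2** *Let $m,k\ge1$ be integers and $n\ge2m+1$. If $L=2$ and $\varepsilon<16^{-k}/(8k\sqrt m)$, no deterministic algorithm solves (1) in $(mk)^2$ calls to the diagonal oracle.*

**Proof:** Let $a,b\in\mathbb R^m$, and put

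$$h=4^{-k},\qquad\rho=\frac1{2\sqrt m},\qquad\sigma=\frac{\rho h}{2k}.$$

The assumption reads $\varepsilon<\sigma h/2$. We answer the queries adaptively, keeping the following data:

- for each $i\le m$, two $(2/\sigma)$-Lipschitz functions $\gamma_i^-\le\gamma_i^+$ from $\mathbb R^m$ to $[-1,1]$, initially the constants $-1$ and $1$;
- a box $Q$, initially $[-\rho,\rho]^m$;
- a list of points of $\mathbb R^m$, called centers, initially empty.

Write $W_i=\gamma_i^+-\gamma_i^-$. A repeated query receives its previous answer. A new query $z=(t,a,b)$ receives one of two kinds of answer.

*Inner answer.* Suppose that $W_i(b)>2h$ for some $i$, and choose one such $i$. Let $\theta=(\gamma_i^-(b)+\gamma_i^+(b))/2$, and choose $s\in\{1,-1\}$ with $s(a_i-\theta t)\ge0$. Return the vector $u$ defined by

$$\langle u,(t',a',b')\rangle=s(a_i'-\theta t').$$

Thus $\|u\|\le\sqrt2$ and $\langle u,z\rangle\ge0$. Then update

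$$\gamma_i^+:=\min\Big\{\gamma_i^+,\ \theta-\frac h2+\frac2\sigma\|\cdot-\,b\|\Big\}\quad\text{if } s=1,$$

$$\gamma_i^-:=\max\Big\{\gamma_i^-,\ \theta+\frac h2-\frac2\sigma\|\cdot-\,b\|\Big\}\quad\text{if } s=-1.$$

Consider $s=1$, the other case being symmetric. For every $b'$, the Lipschitz property gives

$$\theta-\frac h2+\frac2\sigma\|b'-b\|-\gamma_i^-(b')\ge\theta-\frac h2-\gamma_i^-(b)\ge\frac{W_i^{\rm old}(b)}4.$$

So the order $\gamma_i^-\le\gamma_i^+$ is preserved. Moreover $\theta-h/2\ge-1$ and $\gamma_i^+\le1$. Hence, if the update changes $W_i(b')$, then

$$\|b'-b\|<\sigma\quad\text{and}\quad W_i^{\rm new}(b')\ge W_i^{\rm old}(b)/4.\tag{8}$$

*Outer answer.* Suppose that $W_i(b)\le2h$ for all $i$. If $b$ is within $2k\sigma$ of a center, return the answer that was given when that center was created.

Otherwise make $b$ a new center, and take the next index $j\in\{1,\dots,m\}$ in cyclic order. Let $\mathbf e_j$ be the $j$-th coordinate vector. If $b_j$ is at least the midpoint of the $j$-th side of $Q$, return $u=(0,0,\mathbf e_j)$ and shrink that side to its lowest quarter. If not, return $u=(0,0,-\mathbf e_j)$ and keep the highest quarter.

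*Counting the centers.* We claim that whenever $W_i(b)\le2\cdot4^{-l}$, at least $l$ inner answers with index $i$ have already been given to queries whose $b$-component is within $l\sigma$ of $b$.

This is trivial for $l=0$. For $l\ge1$, consider the last update that changed $W_i(b)$, and let $\tilde b$ be the $b$-component of its query. By (8), $\|\tilde b-b\|<\sigma$, and $W_i(\tilde b)\le2\cdot4^{-(l-1)}$ just before that update. The induction hypothesis supplies $l-1$ earlier answers, which proves the claim.

Taking $l=k$, we see that each center has at least $mk$ inner answers within distance $k\sigma$. Distinct centers are more than $2k\sigma$ apart, so these sets of answers are disjoint. Therefore $(mk)^2$ calls create at most $mk$ centers, and each side of $Q$ is shrunk at most $k$ times.

A side thus has length at least $8\rho h$ before each shrinking, and at least $2\rho h$ at the end. For every outer answer $u$ to a query $z$, and every $y$ whose $b$-component lies in the final box, it follows that

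$$\langle u,y-z\rangle\le-2\rho h+2k\sigma=-\rho h.\tag{9}$$

*The bifunction.* Let $\hat x=(\hat t,\hat a,\hat b)$ be the output. Choose $b^*$ in the final box with $\|\hat b-b^*\|\ge\rho h$. Writing $b_x$ for the $b$-component of $x$, define

$$f(x,y)=\max\Big\{\|b_y-b^*\|-\|b_x-b^*\|,\ \max_{(z,u)}\ell_{z,u}(x,y)\Big\},$$

where $(z,u)$ runs over the queries and their answers. This bifunction vanishes on the diagonal, is convex in $y$, and satisfies (H1) with $L=2$. Every answer given is a diagonal subgradient of $f$ at its query.

Let $x^*=(0,0,b^*)\in C$. For an inner answer, $\langle u,x^*-z\rangle=-\langle u,z\rangle\le0$. Together with (9), this proves (H2).

Finally, let $\gamma_i=\gamma_i^-(\hat b)$, using the final functions, and let $\hat y=(\sigma,\sigma\gamma,b^*)$. Then $\|\hat y\|^2\le\sigma^2(m+1)+1/4\le1$. For an inner answer at $z=(t,a,b)$, the update rule gives

$$\langle u,\hat y-z\rangle\le\sigma s(\gamma_i-\theta)\le-\frac{\sigma h}2+2\|\hat b-b\|,$$

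so $\ell_{z,u}(\hat x,\hat y)\le-\sigma h/2$. All other terms of $f(\hat x,\hat y)$ are at most $-\rho h$. Hence $f(\hat x,\hat y)\le-\sigma h/2<-\varepsilon$. □

### 4.2. Randomized algorithms

**Proposition 3** *Let $m,k,d\ge1$ be integers with $2^d\ge16(mk)^4$ and $n\ge2md+1$. If $L=2$ and $\varepsilon<3\cdot64^{-k}/(56\sqrt m)$, no randomized algorithm solves (1) in $(mk)^2$ calls to the diagonal oracle.*

**Proof:** Put $q=mk$, $h=8^{-k}$, $\rho=1/(2\sqrt m)$, $r=\rho h$ and $\sigma=r/4$. The assumption reads $\varepsilon<3\sigma h/7$.

A *chain* consists of the points

$$p_{i,0}=0,\qquad p_{i,s}=p_{i,s-1}+4\cdot8^{-s}\xi_{i,s}\qquad(1\le i\le m,\ 1\le s\le k),$$

where the $\xi_{i,s}$ are independent and uniform in the unit ball of $\mathbb R^d$. Its endpoint is $p=(p_{1,k},\dots,p_{m,k})$. Number the pairs $(i,s)$ lexicographically by $l=1,\dots,q$. For $t\in\mathbb R$ and $w\in(\mathbb R^d)^m$, put

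$$\varphi_l(t,w)=\|w_i-tp_{i,s}\|-8^{-s}t.$$

We have $\|p_{i,s}\|\le4/7$ and $\|p_{i,k}-p_{i,s}\|\le\frac478^{-s}$. So $\varphi_l$ is sublinear and $2$-Lipschitz, it is $1$-Lipschitz in $w$, and

$$\varphi_l(1,p)\le-3h/7.\tag{10}$$

Take $q+1$ independent chains, marked by superscripts $0,\dots,q$. For $z=(t,a,b)$ with $a,b\in(\mathbb R^d)^m$, let $j$ be the first index with $\varphi_j^0(\rho,b)\ge0$. Define $F(z)$ as follows, always using the subgradient of least norm and padding it with zeros.

1. If $j$ does not exist, $F(z)=0$.
2. If $\varphi_j^0(\rho,b)\ge r$ and $\varphi_l^j(t,a)\ge0$ for some $l$, take the first such $l$. Then $F(z)$ is the subgradient of $\varphi_l^j$ at $(t,a)$, and we call $z$ an *inner point of stage $j$*.
3. Otherwise $F(z)$ is the subgradient of $\varphi_j^0(\rho,\cdot)$ at $b$.

Let $f=\sup_z\ell_{z,F(z)}$. It is finite, since $\ell_{z,F(z)}(x,y)\le2\|y-x\|$. It vanishes on the diagonal, is convex in $y$, and satisfies (H1) with $L=2$. The map $F$ is a diagonal oracle for it.

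Let $x^*=(0,0,\rho p^0)\in C$. The subgradient inequality gives $\langle F(z),x^*-z\rangle\le0$ in case 2. With (10), it gives $\langle F(z),x^*-z\rangle\le-3r/7$ in case 3. So (H2) holds.

*Points that are not $\varepsilon$-solutions.* Suppose that $x\in C$ satisfies $\varphi_q^0(\rho,b_x)\ge r$. Inner points of stages $j<j'$ are more than $r$ apart, because $\varphi_j^0(\rho,\cdot)$ is at least $r$ at the first and negative at the second. Hence all inner points within $r/2$ of $x$ belong to a single stage $j$. If there are none, take $j=1$.

Put $y=(\sigma,\sigma p^j,\rho p^0)\in C$. We bound $\ell_{z,F(z)}(x,y)$ for every $z$.

- In case 1, $\|x-z\|\ge r$, so it is at most $-2r$.
- In case 3, it is at most $-3r/7$, as above.
- At an inner point of stage $j$, it is at most $\sigma\varphi_l^j(1,p^j)\le-3\sigma h/7$.
- At an inner point of stage $j'\ne j$, it is at most $\sigma\varphi_l^{j'}(1,p^j)-r\le2\sigma-r=-r/2$.

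Thus $f(x,y)<-\varepsilon$.

*Application of Lemma 3.* List the $K=q(q+1)$ random vectors in this order: all those of chain $1$, the first of chain $0$, all those of chain $2$, the second of chain $0$, and so on. For $j\ge1$, declare a query blind at the position of $\varphi_l^j$ if $\varphi_l^j(t,a)\ge0$. Declare it blind at the position of $\varphi_j^0$ if $\varphi_j^0(\rho,b)\ge r$.

Given the earlier vectors, the relevant point $p_{i,s}$ is uniform in a ball of radius $4\cdot8^{-s}$. A fixed query fails to be blind only if this point lies within $2\cdot8^{-s}$ of a fixed point, namely $a_i/t$ (with $t>0$) or $b_i/\rho$. This has probability at most $2^{-d}\le1/(4K^2)$, which is (a).

For (b), define $O_e$ by rules 1-3, taking the inequalities that define blindness at positions $e,\dots,K$ as true without testing them. If position $e$ is that of $\varphi^{j_0}_{l}$ or of $\varphi_{j_0}^0$, the rules then select an index $j\le j_0$ and a function whose position is at most $e$. So $O_e$ depends only on the first $e$ vectors.

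Since $q^2<K$, the output satisfies $\varphi_q^0(\rho,b)\ge r$ with probability at least $3/4$. For some realization of the chains, the algorithm therefore fails with probability at least $3/4$. □

### 4.3. Stronger oracles

A *local oracle* is queried at an arbitrary pair $(x,y)\in C\times C$. Its answer may be any information that is the same for two bifunctions agreeing near $(x,y)$, such as values and whole subdifferentials in either variable. This model covers extragradient and proximal methods whose subproblems are solved by first-order calls at feasible points.

**Proposition 4** *Let $m\ge16$ be an integer, $L=5$ and $\varepsilon<1/(8\sqrt m)$. If $n\ge c'm^{12}$, no randomized algorithm solves (1) in $m^2$ calls to a local oracle. This holds even for problems with $f(x,x^*)<0$ for all $x\ne x^*$.*

**Proof:** Put

$$K=m(m+1),\quad\beta=\frac1{4\sqrt m},\quad\tau=\frac1{4m}\le\frac\beta4,\quad\nu=\frac\tau{6K},\quad d=\Big\lceil\frac{8K^2}{\nu^2}\Big\rceil.$$

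For a suitable $c'$ we have $n\ge Kd$. Let $\xi_1,\dots,\xi_K$ be supported on disjoint blocks of $d$ coordinates, with independent, equally likely entries $\pm d^{-1/2}$. These vectors are orthonormal. Write $w_e(x)=\langle\xi_e,x\rangle$ and $w_0\equiv\tau$.

Divide the positions $1,\dots,K$ into $m$ consecutive stages of length $m+1$. The last position of a stage is *outer*, and the others are *inner*. Let $b_j=w_{j(m+1)}$. Let $x^*$ be the point in the span of the $\xi_e$ with $w_e=2\tau$ at inner positions and $w_e=2\beta$ at outer ones. Then $\|x^*\|^2=1/2$.

Put $G_1=0$ and $G_j=\max_{i<j}(\beta-b_i)_+$ for $2\le j\le m+1$. For a position $e$ in stage $j$, define the following functions of $x$:

$$S_e=\min\big\{5e\nu,\ (\tau-\max\{w_{e-1},w_e\})_+\big\},\qquad E_e=\begin{cases}(w_e-\tau)_++(b_j-\tau)_+&e\text{ inner},\\(b_j-\beta)_+&e\text{ outer}.\end{cases}$$

Set $f=\max_{0\le e\le K}f_e$, where

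$$f_e(x,y)=w_e(x)-w_e(y)-G_j(x)-S_e(x)-E_e(x)\quad(e\ge1),$$

$$f_0(x,y)=\frac\beta8\big(\|y-x^*\|-\|x-x^*\|\big)-2G_{m+1}(x).$$

Each $f_e$ is convex in $y$, satisfies (H1) with $L=5$, and is nonpositive on the diagonal.

*The diagonal.* If $b_j(x)\ge\beta$ for all $j$, then $f_0(x,x)=0$. Otherwise let $j$ be the first index with $b_j(x)<\beta$, so that $G_j(x)=0$. If $b_j(x)\ge\tau$, or if $w_e(x)\ge\tau$ at all inner positions of stage $j$, let $e$ be the outer position of that stage. In the remaining case, let $e$ be its first inner position with $w_e(x)<\tau$. In either case $S_e(x)=E_e(x)=0$. Hence $f(x,x)=0$.

*The Minty condition.* We have $f_e(x,x^*)\le-\tau$ for $e\ge1$, and $f_0(x,x^*)\le-\beta\|x-x^*\|/8$. So (H2) holds, strictly for $x\ne x^*$.

*Points that are not $\varepsilon$-solutions.* Let $x\in C$ satisfy $b_m(x)<\nu$, and let $j$ be the first index with $b_j(x)<\beta/2$. Obtain $y$ from $x^*$ by raising the inner coordinates of stage $j$ to $\beta$. Then $\|y\|^2\le1/2+1/16$.

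We have $f_0(x,y)\le-3\beta/4$, and $f_e(x,y)\le-\beta$ at outer positions. At an inner position of stage $i$,

$$f_e(x,y)\le\tau-w_e(y)-G_i(x)-(b_i(x)-\tau)_+\le-\beta/2.$$

The last inequality uses $w_e(y)=\beta$ if $i=j$. For $i\neq j$ it uses $w_e(y)=2\tau$, together with $b_i(x)\ge\beta/2$ if $i<j$ and $G_i(x)\ge\beta/2$ if $i>j$. Thus $f(x,y)\le-\beta/2<-\varepsilon$.

*Application of Lemma 3.* Declare $(x,y)\in C\times C$ blind at $e$ if $|w_e(x)|<\nu$ and $|w_e(y)|<\nu$. By Chebyshev's inequality, this fails with probability at most $2/(d\nu^2)\le1/(4K^2)$, which is (a).

Suppose that $(x,y)$ is blind at $e,\dots,K$, with $e$ in stage $j$. Then $E_e(x)=0$, and $S_{e'}(x)=5e'\nu$ for $e'>e$. Since $G_i$ is nondecreasing in $i$,

$$f_{e'}(x,y)<-G_j(x)-(5e+3)\nu<-G_j(x)-(5e+2)\nu<f_e(x,y)\qquad(e'>e).$$

Also $G_{m+1}(x)\ge\beta-\nu$, so $f_0(x,y)\le-G_j(x)-3\beta/4+\nu<f_e(x,y)$.

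By continuity, $f=\max\{f_1,\dots,f_e\}$ near $(x,y)$, and the term $(b_j-\tau)_+$ vanishes there. With that term deleted, this maximum depends only on $\xi_1,\dots,\xi_e$. This gives (b).

Regard the output $\hat x$ as the query $(\hat x,\hat x)$. Since $m^2<K$, Lemma 3 gives $b_m(\hat x)<\nu$ with probability at least $3/4$. We conclude as in Proposition 3. □

**Remark 1** *The problems in Proposition 4 have $x^*$ as their only solution. They are pseudomonotone with respect to their solution set and satisfy the paramonotonicity-type condition of Santos and Scheimberg. Adding these two assumptions therefore does not lower the order $\kappa^4$ in sufficiently high dimension.*

### 4.4. The square law

**Theorem 3** *Let $\kappa=LD/\varepsilon\ge5000$ and $N=n\ln(1+\kappa^2/n)$. For problem (1) under (H1)-(H2), the following worst-case bounds hold, with absolute constants. The lower bounds already hold when $C$ is a ball.*

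*i) If $n\ge3$, the optimal number of calls to the diagonal oracle for deterministic algorithms lies between $cN^2$ and $c'N^2$.*

*ii) If $n\ge8\log_2N+11$, every randomized algorithm needs at least $cN^2/\ln^2N$ calls to the diagonal oracle.*

*iii) If $n\ge c'\kappa^{24}$, every randomized algorithm needs at least $c\kappa^4$ calls to any local oracle.*

**Proof:** The upper bound is Theorem 2. Rescaling $x$ and $f$ does not change $\kappa$, so we may use the values of $L$ and $D$ in Propositions 2-4.

i) Let $n'=\lfloor(n-1)/2\rfloor\ge n/4$, and take $m,k$ from Lemma 1(ii) in dimension $n'$. Then $mk\ge cN$ and

$$\varepsilon=\frac4\kappa\le\frac4{B^k\sqrt m}<\frac{16^{-k}}{8k\sqrt m}.$$

Proposition 2 applies.

ii) Let $d=\lceil4\log_2N\rceil+4$. Then $n\ge2d+1$, so $n'=\lfloor(n-1)/(2d)\rfloor\ge n/(4d)$. Lemma 1 in dimension $n'$ gives $m,k$ with $cN/d\le mk\le N$. Hence $2^d\ge16(mk)^4$, and

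$$\varepsilon\le\frac4{B^k\sqrt m}<\frac{3\cdot64^{-k}}{56\sqrt m}.$$

Proposition 3 applies.

iii) Take $m=\lfloor\kappa^2/10^4\rfloor$. Then $\varepsilon=10/\kappa<1/(8\sqrt m)$, and Proposition 4 applies. □

## 5. Conclusion

For Lipschitz equilibrium problems with a Minty solution, with $n\ge3$ and $\kappa\ge5000$, the deterministic complexity in diagonal subgradients is, up to constants, the square of the complexity of convex minimization. In the worst case, the costs of the two phases must multiply. When $n\ge\kappa^2$, the optimal order is attained by adding a midpoint restart to the double-projection algorithm.

These bounds count only calls to the bifunction, so they say nothing about the number of reflections. The lower bounds do not cover the subclass of bifunctions that are pseudomonotone on all of $C$. We also do not know whether the factor $\ln^2N$ in Theorem 3(ii) can be removed.

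## References

Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H. (2025), A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv preprint.

Blum, E., Oettli, W. (1994), From optimization and variational inequalities to equilibrium problems, *Math. Student*, 63, 123-145.

Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A. (2020), Lower bounds for finding stationary points I, *Mathematical Programming*, 184, 71-120.

Cutkosky, A., Mehta, H., Orabona, F. (2023), Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, *International Conference on Machine Learning*.

Dang, C.D., Lan, G. (2015), On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Computational Optimization and Applications*, 60, 277-310.

Goldstein, A.A. (1977), Optimization of Lipschitz continuous functions, *Mathematical Programming*, 13, 14-22.

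Konnov, I.V. (1998), A combined relaxation method for variational inequalities with nonlinear constraints, *Mathematical Programming*, 80, 239-252.

Liu, M., Rafique, H., Lin, Q., Yang, T. (2021), First-order convergence theory for weakly-convex-weakly-concave min-max problems, *Journal of Machine Learning Research*, 22.

Lovász, L., Vempala, S. (2007), The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms*, 30, 307-358.

Nemirovski, A., Onn, S., Rothblum, U.G. (2010), Accuracy certificates for computational problems with convex structure, *Mathematics of Operations Research*, 35, 52-78.

Nemirovski, A.S., Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

Pethick, T., Xie, W., Cevher, V. (2023), Stable nonconvex-nonconcave training via linear interpolation, *Advances in Neural Information Processing Systems*, 36.

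Santos, P.S.M., Scheimberg, S., A double-projection algorithm for equilibrium problems.

Šidák, Z. (1967), Rectangular confidence regions for the means of multivariate normal distributions, *Journal of the American Statistical Association*, 62, 626-633.

Woodworth, B., Srebro, N. (2016), Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, 29.

Yao, Y., Jolaoso, L.O., Shehu, Y., Yao, J.-C. (2026), Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds, arXiv:2609.32981.
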